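\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{On the Exact Rate of Normal Approximation for\\ Steele's Statistic in Uniform Random Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Steele's statistic $T_{n,k}$ counts the pairs of equal subsequences of length $k$ in two words of length $n$. For independent uniform random words over $a\ge2$ letters, we standardize it by its mean and variance and show that its Kolmogorov distance to the normal law is
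$\min\{1,\,1/(a\sqrt k)+\sqrt a\,k^{5/4}/n\}$ up to absolute constants, for all $n$, $k$ and $a$. Over a fixed alphabet, therefore, no choice of $k$ gives an error of smaller order than $n^{-2/7}$. This order is attained at $k\asymp n^{4/7}$, and we identify the leading constant. The lower bound shows that the central limit theorem stated by I\c{s}lak and \"Ozdemir for fixed $k$ and $a$ does not hold. We also show that the standardized total count is not asymptotically normal for any sequence of alphabet sizes.
\end{abstract}

\section{Introduction}

The classical measure of similarity between two words is the length of their longest common subsequence, whose fluctuations in random words are hard to analyze. Counting statistics are a natural substitute. Their moments can be computed, and one hopes to calibrate tests based on them with the normal distribution. A familiar example is the number of matching pairs of contiguous blocks \cite{LHW}. Steele \cite{St} proposed counting matching pairs of subsequences instead. For words $X_1\cdots X_n$ and $Y_1\cdots Y_n$, set
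\[
T_{n,k}=\sum_{i_1<\dots<i_k}\ \sum_{j_1<\dots<j_k}\mathbf 1(X_{i_1}=Y_{j_1},\dots,X_{i_k}=Y_{j_k}),
\qquad T_n=\sum_{k=1}^nT_{n,k}.
\]
Throughout, $1\le k\le n$ and the $2n$ letters are independent and uniform on an alphabet of size $a\ge2$. We study
\[
Z_{n,k}=\frac{T_{n,k}-\E T_{n,k}}{\sqrt{\Var T_{n,k}}}\qquad\text{and}\qquad d(n,k,a)=d_K(Z_{n,k},\G),
\]
where $\G$ is standard normal and $d_K$ is the Kolmogorov distance.

I\c{s}lak and \"Ozdemir \cite{IO} estimated the first two moments of $T_{n,k}$ and studied $\E T_n$ for alphabets that grow with $n$. Their Theorem 3.1 asserts that $d(n,k,a)\to0$ for fixed $k$ and $a$. They suggest deriving a rate from a Berry--Esseen bound for $U$-statistics, which has order $n^{-1/2}$. They leave open the order of the variance, the case of growing $k$, and the distribution of $T_n$.

That Berry--Esseen bound requires a non-degenerate statistic. For uniform letters, however, $\E[T_{n,k}\mid X_i]$ and $\E[T_{n,k}\mid Y_j]$ are constant, and the asserted limit is incorrect. With the letters $\pm1$, for instance, $Z_{n,1}=n^{-1}(\sum_iX_i)(\sum_jY_j)$ tends to a product of two independent normal variables. This example appears in Lippert, Huang and Waterman \cite{LHW}. It remains to ask how close to normal $T_{n,k}$ can be made by choosing the parameters well. Our main result, Theorem \ref{thm:main}, is that
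\begin{equation}\label{eq:main}
d(n,k,a)\asymp\min\Big\{1,\ \frac1{a\sqrt k}+\frac{\sqrt a\,k^{5/4}}n\Big\}
\end{equation}
with absolute constants. The first summand comes from excess kurtosis and the second from skewness, and they cannot cancel. For fixed $a$, a normal limit thus holds exactly when $k\to\infty$ and $k=o(n^{4/5})$. The smallest possible error is then of order $n^{-2/7}$, well above $n^{-1/2}$. Even if the alphabet may also be chosen, the error is at least of order $n^{-2/3}$.

We know of no earlier rate of normal approximation for $T_{n,k}$ in uniform words, but several results are closely related. For fixed $k$, the orders of degeneracy of subword counts are described by Even-Zohar, Lakrec and Tessler \cite{ELT}. Janson and Szpankowski \cite{JS} prove normal limits for the number of occurrences of one long pattern in a random text, and we start from the same kind of orthogonal expansion. Pinsky \cite{Pin} proves a law of large numbers for the number of increasing subsequences of length $o(n^{2/5})$ in a random permutation; this is also the threshold in \eqref{eq:main} when $a=n$. Jeong and Pernice \cite{JP} study the exponential growth of embedding counts at linear lengths.

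Among general normal approximation results, the bounds for degenerate $U$-statistics in \cite{DP} contain the square root of the fourth cumulant, which is too large to give \eqref{eq:main}. The form of \eqref{eq:main} is instead that of the optimal fourth moment theorem of Nourdin and Peccati \cite{NP}. That theorem concerns a single Gaussian chaos, whereas $T_{n,k}$ is discrete and has components of $k$ different orders. We use characteristic functions, borrowing the device of setting aside a small block of variables from van Zwet \cite{vZ} and the symmetrization of quadratic forms from Bentkus and G\"otze \cite{BG}.

We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$, and $\Phi,\varphi$ for the distribution function and density of $\G$. The letters $c,C$ stand for positive absolute constants that may change from line to line. The constants implied by $O(\cdot)$ and $\asymp$ are absolute as well.

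Section \ref{sec:mom} gives the orthogonal expansion and the variance. Section \ref{sec:clt} deduces \eqref{eq:main} and an Edgeworth expansion from three lemmas, which are proved in Section \ref{sec:lem}. Section \ref{sec:best} finds the best $k$ for fixed and growing alphabets, and treats $T_n$.

\section{Moments of $T_{n,k}$}\label{sec:mom}

Put $p=k/n$ and $q=a-1$. Assign to each letter $x$ a vertex $\chi(x)\in\mathbb R^q$ of a centered regular simplex, scaled so that $\langle\chi(x),\chi(y)\rangle=a\mathbf 1(x=y)-1$. Then $\chi(X_1)$ has mean zero and identity covariance. The variable $\xi_{ij}=\langle\chi(X_i),\chi(Y_j)\rangle$ is centered given either of its two letters, and
\[
|\xi_{ij}|\le q,\qquad \E\xi_{ij}^2=q,\qquad \E\xi_{ij}^3=q(q-1).
\]

A \emph{chain} is a subset of $[n]^2$ that is strictly increasing in both coordinates. Let $I=\{i_1<\dots<i_k\}$ and $J=\{j_1<\dots<j_k\}$ be independent uniform $k$-subsets of $[n]$. Let $\Gamma=\{(i_s,j_s):s\in[k]\}$ and $\rho(S)=\Pp(S\subset\Gamma)$. Since $\E T_{n,k}=\binom nk^2a^{-k}$, the ratio $W=T_{n,k}/\E T_{n,k}$ is the average over $\Gamma$ of $\prod_{(i,j)\in\Gamma}(1+\xi_{ij})$. Expanding the product gives
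\begin{equation}\label{eq:exp}
W=1+\sum_{r=1}^kW_r,\qquad W_r=\sum_{\text{chains }S,\ |S|=r}\rho(S)\,\xi_S,\qquad \xi_S=\prod_{(i,j)\in S}\xi_{ij}.
\end{equation}
A chain is determined by its two coordinate sets. So if $S\ne S'$, some $X_i$ or $Y_j$ occurs in exactly one factor of $\xi_S\xi_{S'}$. Hence the $\xi_S$ are orthogonal, with $\E\xi_S^2=q^{|S|}$.

The leading term is $W_1=\sum_{i,j}A_{ij}\xi_{ij}$, where $A_{ij}=\sum_s\Pp(i_s=i)\Pp(j_s=j)$. Define
\[
\mu_r=\prod_{l=1}^r\frac{(k-l)(n+l)}{(k+l)(n-l)}\quad(0\le r<n),\qquad m_2=\sum_r\mu_r^2,\qquad m_4=\sum_r\mu_r^4,
\]
so that $\mu_0=1$ and $\mu_r=0$ for $r\ge k$. The parameters that govern the approximation are
\[
\sigma=p\sqrt{qm_2},\qquad \delta=\frac{m_4}{qm_2^2},\qquad \eps=\sigma+\delta .
\]

\begin{theorem}\label{thm:mom}
(i) Let $\psi_0,\dots,\psi_{n-1}$ be the orthonormal polynomials for counting measure on $[n]$. Then $A\psi_r=p\mu_r\psi_r$. In particular, $\E W_1^2=\sigma^2$.

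(ii) We have $\mu_r\ge1-r(r+1)/k$ and $m_2\ge m_4\ge c\sqrt k$. If $p\le1/2$, then $m_2\le C\sqrt k$, so that
\begin{equation}\label{eq:orders}
\sigma\asymp\frac{\sqrt a\,k^{5/4}}n,\qquad \delta\asymp\frac1{a\sqrt k}.
\end{equation}
If $k\to\infty$ and $p\to0$, then $m_2\sim\sqrt{\pi k/8}$ and $m_4\sim\sqrt{\pi k}/4$.

(iii) If $p\le1/2$, then $\E W_r^2\le(C\sigma^2)^r$ for every $r\ge1$.
\end{theorem}

\begin{proof}
(i) We use the polynomial method for two-step Gibbs samplers; see \cite{DKS}. The value $(Af)(i)/p$ is the mean of $g(s)=\E f(j_s)$, where $s$ is the rank of $i$ in $I$ conditioned on $i\in I$. For $f(j)=j(j+1)\cdots(j+r-1)$, Vandermonde's identity gives
\[
g(s)=s(s+1)\cdots(s+r-1)\prod_{l=1}^r\frac{n+l}{k+l}.
\]
The variable $s-1$ is hypergeometric, with $r$th factorial moment $(i-1)\cdots(i-r)\prod_{l=1}^r\frac{k-l}{n-l}$. So $A/p$ preserves the polynomials of degree at most $r$ and multiplies the coefficient of degree $r$ by $\mu_r$. Since $A$ is symmetric, (i) follows.

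(ii) For $r<k$, the $l$th factor of $\mu_r$ lies in $[0,1]$ and is at least $1-2l/k$. This gives the lower bounds. The logarithm of that factor is $-2(\operatorname{artanh}(l/k)-\operatorname{artanh}(l/n))$, which is at most $-l/k$ when $p\le1/2$. Thus $\mu_r\le e^{-r^2/(2k)}$ and $m_2\le C\sqrt k$. If $k\to\infty$ and $p\to0$, the same formula shows that $\mu_{\lfloor x\sqrt k\rfloor}\to e^{-x^2}$, and dominated convergence gives the asymptotics.

(iii) View $\rho$, restricted to chains of size $r$, as a matrix indexed by increasing $r$-tuples:
\[
A_r(\mathbf i,\mathbf j)=\sum_{\mathbf s}\Pp(i_{\mathbf s}=\mathbf i)\Pp(j_{\mathbf s}=\mathbf j),\qquad \mathbf s=(s_1<\dots<s_r).
\]
It is positive semidefinite, with nonnegative entries and row sums $\Pp(\mathbf i\subset I)\le p^r$. Therefore
\begin{equation}\label{eq:trace}
\E W_r^2=q^r\tr A_r^2\le(qp)^r\tr A_r\le(qp)^r\sum_{\mathbf s}\max_{\mathbf i}\Pp(i_{\mathbf s}=\mathbf i).
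\end{equation}
The $k+1$ gaps of $\{0\}\cup I\cup\{n+1\}$ are distributed as independent geometric variables of parameter $p$ conditioned to have sum $n+1$. The conditioning event has probability $p\,\Pp(\mathrm{Bin}(n,p)=k)\ge cp/\sqrt k$. A sum of $u$ unconditioned gaps equals $N+1$ with probability
\[
p\,\Pp(\mathrm{Bin}(N,p)=u-1)\le Cp/\sqrt u .
\]
Here we used the bound on the largest binomial atom if $Np\ge(u-1)/2$, and Chebyshev's inequality otherwise. With $s_0=0$, $s_{r+1}=k+1$ and $u_l=s_{l+1}-s_l$, we obtain
\[
\Pp(i_{\mathbf s}=\mathbf i)\le C^{r+1}p^r\sqrt k\,\prod_{l=0}^ru_l^{-1/2}.
\]
The largest $u_l$ is at least $k/(r+1)$. Summing freely over the other $r$ of them bounds the last sum in \eqref{eq:trace} by $C^{r+1}p^r(r+1)^{3/2}(2\sqrt k)^r$. Since $qp^2\sqrt k\le C\sigma^2$, this proves (iii).
\end{proof}

\begin{remark}\rm
It follows that $\Var W=\sigma^2(1+O(\sigma^2))$ for small $\sigma$. For fixed $k$ we have $\mu_r\to\binom{2k-1}{k+r}/\binom{2k-1}k$. So for fixed $k$ and $a$, the variance asked for in \cite{IO} is
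\[
\Var T_{n,k}\sim\frac{a-1}{2a^{2k}\,((2k-1)!)^2}\binom{4k-2}{2k-1}\,n^{4k-2}.
\]
\end{remark}

We record some bounds for the normalized matrix $H=A/\sigma$. Its eigenvalues $h_r=\mu_r/\sqrt{qm_2}$ are at most $h_0$, and they satisfy $q\sum h_r^2=1$ and $q\sum h_r^4=\delta$. Put $\eta=ap^2/\sigma$, $v=p/m_2$ and $v_i=q\sum_jH_{ij}^2$. Since $0\le A_{ij}\le p^2$ and $\sum_jA_{ij}=p$,
\begin{equation}\label{eq:small1}
aH_{ij}\le\eta\le C\sigma/\sqrt k,\qquad v_i\le v\le Cn^{-1/2},\qquad \sum_iv_i=1 .
\end{equation}
Also $p=\sigma h_0\le\sigma$. So if $\eps\le1/2$, then $p\le1/2$ and
\begin{equation}\label{eq:small2}
h_0^2\le C\delta,\qquad \max\{v,1/n\}\le p\le C\eps^{3/2},\qquad a\le2n^2 .
\end{equation}

\section{Normal approximation for $T_{n,k}$}\label{sec:clt}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all $1\le k\le n$ and $a\ge2$,
\[
c\min\Big\{1,\frac1{a\sqrt k}+\frac{\sqrt a\,k^{5/4}}n\Big\}\le d(n,k,a)\le C\min\Big\{1,\frac1{a\sqrt k}+\frac{\sqrt a\,k^{5/4}}n\Big\}.
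\]
\end{theorem}

The upper bound comes from a more precise statement. Set
\[
F=\frac{W_1}\sigma,\qquad U=\frac{W_2}\sigma,\qquad \Delta=\frac1\sigma\sum_{r\ge2}W_r,\qquad \kappa=\E F^3+3\,\E[F^2U],
\]
where $W_r=0$ for $r>k$. Define
\[
G(x)=\Phi(x)-\varphi(x)\Big(\frac\kappa6(x^2-1)+\frac\delta4(x^3-3x)\Big),\qquad
\widehat G(t)=e^{-t^2/2}\Big(1+\frac\kappa6(\ii t)^3+\frac\delta4t^4\Big),
\]
so that $\widehat G(t)=\int e^{\ii tx}\,dG(x)$. From now on $\eps_0\in(0,1/2)$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:edge}
If $\eps\le\eps_0$, then
\[
\sup_x|\Pp(Z_{n,k}\le x)-G(x)|\le C\big(\sigma/\sqrt k+\eps^{21/20}\big).
\]
\end{theorem}

Both theorems rest on the following lemmas.

\begin{lemma}\label{lem:kappa}
If $\eps\le\eps_0$, then $\sigma/2\le\kappa\le C\sigma$.
\end{lemma}

\begin{lemma}\label{lem:low}
If $\eps\le\eps_0$, then $|\E e^{\ii t(F+\Delta)}-\widehat G(t)|\le C\eps^{5/4}(|t|+t^6)$ for all real $t$.
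\end{lemma}

\begin{lemma}\label{lem:high}
Let $t_0=\eps^{-1/30}$ and $t_1=\min\{1/(300\eta),\ \eps^{-21/20}\}$. If $\eps\le\eps_0$, then $|\E e^{\ii t(F+\Delta)}|\le C\eps^{6/5}$ for $t_0\le|t|\le t_1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:edge}]
By Theorem \ref{thm:mom}(iii), whenever $\sigma\le\eps_0$ we have
\begin{equation}\label{eq:scale}
Z_{n,k}=\frac{F+\Delta}{\sqrt{1+\E\Delta^2}},\qquad \E\Delta^2\le C\sigma^2 .
\end{equation}
As $xG'(x)$ is bounded, replacing $Z_{n,k}$ by $F+\Delta$ costs $O(\sigma^2)$. As $G'$ is bounded, Esseen's smoothing inequality \cite[XVI.3]{Fe} gives
\[
\sup_x|\Pp(F+\Delta\le x)-G(x)|\le C\int_{-t_1}^{t_1}\frac{|\E e^{\ii t(F+\Delta)}-\widehat G(t)|}{|t|}\,dt+\frac C{t_1}.
\]
By Lemma \ref{lem:low}, the range $|t|\le t_0$ contributes at most $C\eps^{5/4}t_0^6=C\eps^{21/20}$. By Lemma \ref{lem:high} and the decay of $\widehat G$, the remaining range contributes at most $C\eps^{6/5}\log(1/\eps)$. Finally, $1/t_1\le C\sigma/\sqrt k+\eps^{21/20}$ by \eqref{eq:small1}.
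\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $d=d(n,k,a)$, and suppose first that $\eps\le\eps_0$. By \eqref{eq:orders}, we must show that $d\asymp\eps$. The upper bound follows from Theorem \ref{thm:edge} and Lemma \ref{lem:kappa}. For the lower bound, we test against
\[
e^{-x^2/2}=\int\cos(tx)\varphi(t)\,dt\qquad\text{and}\qquad xe^{-x^2/2}=\int t\sin(tx)\varphi(t)\,dt .
\]
Both functions have bounded variation. So for each of them, the expectations under $F+\Delta$ and under $\G$ differ by at most $Cd_K(F+\Delta,\G)\le C(d+\sigma^2)$. By the real and imaginary parts of Lemma \ref{lem:low}, these two differences equal $c_1\delta+O(\eps^{5/4})$ and $-c_2\kappa+O(\eps^{5/4})$, with absolute $c_1,c_2>0$. Since $\kappa\ge\sigma/2$, we get $\eps\le Cd+C\eps^{5/4}$. Hence $d\ge c\eps$ if $\eps_0$ is small enough.

Now suppose that $\eps>\eps_0$. The minimum in the theorem is then at least a constant, by \eqref{eq:orders} if $p\le1/2$ and trivially otherwise. It remains to prove $d\ge c$. Since $W\ge0$ and $\Var W\ge\sigma^2$, we have $Z_{n,k}\ge-1/\sigma$, and so
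\begin{equation}\label{eq:pos}
d\ge\Phi(-1/\sigma).
\end{equation}
This settles the case $\sigma\ge\eps_0/2$.

Otherwise $p\le1/2$ and $\delta>\eps_0/2$, which by \eqref{eq:orders} leaves finitely many pairs $(k,a)$. Fix one and let $n\to\infty$. Then $\sigma\to0$, each $h_r$ with $r<k$ has a limit $\bar h_r>0$, and
\[
F=\sum_{r<k}h_r\Big\langle\sum_i\psi_r(i)\chi(X_i),\ \sum_j\psi_r(j)\chi(Y_j)\Big\rangle .
\]
We have $h_r^2\psi_r(i)^2\le(H^2)_{ii}\le v\to0$. By Lindeberg's theorem, the $2k$ sums converge jointly to independent standard Gaussian vectors. By \eqref{eq:scale}, the characteristic function of $Z_{n,k}$ therefore tends to $\prod_{r<k}(1+\bar h_r^2t^2)^{-q/2}$, which is not Gaussian. So $\liminf_nd>0$. Also $d>0$ for every $n$, because $Z_{n,k}$ is discrete. Thus $\inf_nd>0$ for each of the finitely many pairs.
\end{proof}

\section{Proofs of the lemmas}\label{sec:lem}

Assume that $\eps\le\eps_0$, and write $\E_Y$ for expectation given the word $Y$. Conditionally on $Y$, we can write $F=\sum_ig_i$ with independent centered summands $g_i=\sum_jH_{ij}\xi_{ij}$. Put
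\[
f_i=\E_Ye^{\ii tg_i},\qquad V_i=\E_Yg_i^2,\qquad M_i=\E_Yg_i^3,\qquad L_i=\E_Yg_i^4,
\]
and let $V,M,L$ be the sums of $V_i,M_i,L_i$ over $i$. Then $\E M=\E F^3$ and $|M|\le\sum_i\E_Y|g_i|^3\le\sqrt{VL}$. We first show that
\begin{equation}\label{eq:VL}
\E L\le C\eps^{3/2},\qquad \E V=1,\qquad \Var V=2\delta+O(\eps^{3/2}),\qquad \E(V-1)^4\le C\eps^2 .
\end{equation}

Given $X_i$, the variable $g_i$ is a sum of independent centered terms bounded by $\eta$, with total variance $v_i$. Hence $\E g_i^4\le3v_i^2+\eta^2v_i$, and $\E L\le3v+\eta^2\le C\eps^{3/2}$.

Next, let $b=H^2$. This matrix is positive semidefinite, with $0\le qb_{jj'}\le v$, $q\tr b=1$ and $q\tr b^2=\delta$. We have
\[
V=\sum_i\Big\|\sum_jH_{ij}\chi(Y_j)\Big\|^2=1+\sum_{j\ne j'}b_{jj'}\langle\chi(Y_j),\chi(Y_{j'})\rangle .
\]
So $\E V=1$ and $\Var V=2q\sum_{j\ne j'}b_{jj'}^2=2\delta+O(v)$.

A term in the expansion of $\E(V-1)^4$ vanishes unless its four pairs $\{j,j'\}$ form a multigraph with no vertex of degree one. The possible multigraphs are a quadruple edge, two double edges, a triangle with one edge doubled, and a four-cycle. The corresponding products of inner products have means at most $q^3$, $q^2$, $q^2$ and $q$. The first type contributes at most $Cq^3\sum b_{jj'}^4\le Cv^2\delta$. Each of the others contributes at most $Cq^2(\tr b^2)^2=C\delta^2$, because $(b^2)_{jj'}\le\tr b^2$ and $\tr b^4\le(\tr b^2)^2$. This proves \eqref{eq:VL}.

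\begin{proof}[Proof of Lemma \ref{lem:kappa}]
Let $\tau=q^2\sum A_{ij}^3$, so that $\tau\le qp^2\sigma^2=\sigma^4/m_2$. A product of variables $\xi_{ij}$ has mean zero if some $X_i$ or $Y_j$ occurs in just one factor. Therefore
\begin{equation}\label{eq:third}
\E W_1^3=\Big(1-\frac1q\Big)\tau,\qquad
\E[W_1^2W_2]=2\sum_S\rho(S)\big(q^2A_{ij}A_{i'j'}+qA_{ij'}A_{i'j}\big),
\end{equation}
where $S=\{(i,j),(i',j')\}$ runs over chains with $i<i'$ and $j<j'$. Let $R=\sum_{(i,j)\in\Gamma}A_{ij}$. Then $q\,\E R=\sigma^2$, and so
\begin{equation}\label{eq:R}
2q^2\sum_S\rho(S)A_{ij}A_{i'j'}=q^2\,\E R^2-\tau\ge\sigma^4-\tau .
\end{equation}
All terms in \eqref{eq:third} are nonnegative. Hence
\[
\sigma^3\kappa\ge\E W_1^3+\E[W_1^2W_2]\ge\sigma^4-\tau/q\ge\sigma^4(1-h_0^2)\ge\sigma^4/2 .
\]
For the upper bound, $\E F^3\le\sigma/m_2$ and $\E F^4\le3\,\E V^2+\E L\le C$. Since $\E U^2\le C\sigma^2$, the Cauchy--Schwarz inequality gives $\E[F^2U]\le C\sigma$.
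\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:low}]
Theorem \ref{thm:mom}(iii) gives $\|\Delta-U\|_2\le C\sigma^2$. Together with \eqref{eq:scale}, this shows that
\begin{equation}\label{eq:split}
\E e^{\ii t(F+\Delta)}=\E e^{\ii tF}+\ii t\,\E[Ue^{\ii tF}]+O\big(\sigma^2(|t|+t^2)\big).
\end{equation}

\emph{The first term.} Let $z_i=-t^2V_i/2+(\ii t)^3M_i/6$. We claim that $|f_i-e^{z_i}|\le Ct^4L_i$. If $t^4L_i\le1$, this follows from Taylor's formula, since $V_i\le L_i^{1/2}$ and $|M_i|\le L_i^{3/4}$. Otherwise it holds because $f_i$ and $e^{z_i}$ lie in the unit disc. Multiplying over $i$ gives
\[
\E e^{\ii tF}=\E e^{-t^2V/2+(\ii t)^3M/6}+O(t^4\,\E L).
\]
Replacing $e^{(\ii t)^3M/6}$ by $1+(\ii t)^3M/6$ costs at most $Ct^6\,\E[e^{-t^2V/2}VL]\le Ct^4\,\E L$. By Taylor's formula in $V\ge0$ and \eqref{eq:VL},
\begin{align*}
\E e^{-t^2V/2}&=e^{-t^2/2}\Big(1+\frac{t^4}8\Var V\Big)+O(t^6\eps^{3/2}),\\
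\E\big|(e^{-t^2V/2}-e^{-t^2/2})M\big|&\le t^2\big(\E[(V-1)^2V]\;\E L\big)^{1/2}\le Ct^2\eps^{5/4}.
\end{align*}
It follows that
\begin{equation}\label{eq:first}
\E e^{\ii tF}=e^{-t^2/2}\Big(1+\frac{(\ii t)^3}6\E F^3+\frac\delta4t^4\Big)+O\big(\eps^{5/4}(t^4+t^6)\big).
\end{equation}

\emph{The second term.} Group the chains in $U$ by their first coordinates, so that $U=\sum_{i<i'}U_{ii'}$. Given $Y$, the term $U_{ii'}$ depends only on $X_i$ and $X_{i'}$, and is centered in each of them. In particular, these terms are conditionally orthogonal. With $\Pi_{ii'}=\prod_{l\ne i,i'}f_l$, we have
\[
\E_Y[Ue^{\ii tF}]+\frac{t^2}2e^{-t^2/2}\,\E_Y[UF^2]=\sum_{i<i'}\E_Y[U_{ii'}D_{ii'}],
\]
where
\[
D_{ii'}=(e^{\ii tg_i}-1)(e^{\ii tg_{i'}}-1)\Pi_{ii'}+t^2e^{-t^2/2}g_ig_{i'} .
\]
The sum has modulus at most $(\E_YU^2)^{1/2}\Lambda$, where $\Lambda^2=\sum_{i<i'}\E_Y|D_{ii'}|^2$.

For real $x,y$ we have $|(e^{\ii x}-1)(e^{\ii y}-1)+xy|\le x^2|y|+|x|y^2$. Hence
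\[
\Lambda\le C|t|^3\sqrt{VL}+t^2V\max_{i<i'}|\Pi_{ii'}-e^{-t^2/2}| .
\]
Since $|f_l-e^{-t^2V_l/2}|\le C|t|^3\E_Y|g_l|^3$ and $V_i\le\sqrt L$, the maximum is at most
\[
C|t|^3\sqrt{VL}+t^2\big(|V-1|+\sqrt L\big).
\]
We use these bounds when $V\le2$. When $V>2$, we use instead $\Lambda\le2t^2V\le4t^2|V-1|$. In both cases $\Lambda\le C(t^2+|t|^5)(\sqrt L+|V-1|)$. By Cauchy--Schwarz and \eqref{eq:VL},
\[
\ii t\,\E[Ue^{\ii tF}]=\frac{(\ii t)^3}2e^{-t^2/2}\,\E[UF^2]+O\big(\sigma\eps^{1/2}(|t|^3+t^6)\big).
\]
Substituting this and \eqref{eq:first} into \eqref{eq:split} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:high}]
Put $\beta=|t|^{-5/4}$ and $\lambda=|t|^{4/3}$. Since $t_0$ is large, $4\beta\le1$ and $t^2\beta\le\lambda\le2t^2/3$. By \eqref{eq:small1} and \eqref{eq:small2},
\begin{equation}\label{eq:par}
t^2\beta\sigma^2\le\eps^{2-63/80}\le\eps^{6/5},\qquad
\lambda v\le\eps^{-7/5}v\le Cv^{1/15}\le Cn^{-1/30}.
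\end{equation}

\emph{Step 1: removing $\Delta$.} Independently of the words and of each other, place each $i\in[n]$ in one of four sets $B_1,\dots,B_4$ with probability $\beta$ each, and otherwise in none of them. Split the terms of \eqref{eq:exp} as
\[
(W_2+W_3)/\sigma=\Delta_0+\Delta_1+\dots+\Delta_4 .
\]
A chain goes to $\Delta_0$ if its first coordinates avoid all four sets. Otherwise it goes to $\Delta_l$, for the least $l\ge1$ such that its first coordinates avoid $B_l$. Such an $l$ exists because the chain has at most three points.

A given chain fails to go to $\Delta_0$ with probability at most $12\beta$. By orthogonality, $\Delta'=\Delta_1+\dots+\Delta_4$ therefore satisfies $\E\Delta'^2=\sum_{l\ge1}\E\Delta_l^2\le C\beta\sigma^2$. The terms $W_r/\sigma$ with $r\ge4$ have a sum of $L^2$ norm $O(\sigma^3)$. So
\[
\E e^{\ii t(F+\Delta)}=\E\big[e^{\ii t(F+\Delta_0)}(1+\ii t\Delta')\big]+O(|t|\sigma^3+t^2\beta\sigma^2).
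\]
Neither $\Delta_0$ nor $\Delta_l$ depends on the letters $X_i$ with $i\in B_l$. Integrating out these letters first produces the factor $\Pi_l=\prod_{i\in B_l}f_i$, whose law does not depend on $l$. By Cauchy--Schwarz and \eqref{eq:par},
\begin{equation}\label{eq:Pi}
|\E e^{\ii t(F+\Delta)}|\le\Big(1+|t|\sum_{l\ge1}\|\Delta_l\|_2\Big)\|\Pi_1\|_2+C\eps^{6/5}\le C\|\Pi_1\|_2+C\eps^{6/5}.
\end{equation}

\emph{Step 2: integrating out $Y$.} We shall use twice the following consequence of Taylor's formula:
\begin{equation}\label{eq:cf}
|\E e^{\ii Q}|\le e^{-\E Q^2/3}\qquad\text{if $\E Q=0$ and $|Q|\le1$.}
\end{equation}
Let $X'$ be an independent copy of $X$. Put $\zeta_i=\mathbf 1(i\in B_1)(\chi(X_i)-\chi(X_i'))$ and $u_j=\sum_iH_{ij}\zeta_i$. The $\zeta_i$ are independent and centered, with covariance $2\beta$ times the identity. Moreover,
\[
\E|\Pi_1|^2=\E\exp\Big(\ii t\sum_j\langle u_j,\chi(Y_j)\rangle\Big).
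\]
For a fixed letter $x$, the variable $t\langle u_j,\chi(x)\rangle$ is a sum of independent centered terms bounded by $|t|\eta\le1/300$. Its variance is $s^2=2t^2\beta v_j\le Cn^{-1/30}$. By Bennett's inequality, its modulus exceeds $1$ with probability at most $2(300es^2)^{300}\le Cn^{-10}$.

There are at most $2n^3$ pairs $(j,x)$. Outside the union of these events, we apply \eqref{eq:cf} to each $Y_j$ given $\zeta$. Since $t^2/3\ge\lambda/2$, this yields
\[
\E|\Pi_1|^2\le\E\exp\Big(-\frac\lambda2\sum_j\|u_j\|^2\Big)+Cn^{-7}.
\]

\emph{Step 3: integrating out $\zeta$.} Let $\gamma_1,\dots,\gamma_n$ be standard Gaussian vectors in $\mathbb R^q$, independent of each other and of $\zeta$. Put $\tilde u_i=\sum_jH_{ij}\gamma_j$. The last expectation equals
\[
\E\exp\Big(\ii\sqrt\lambda\sum_j\langle u_j,\gamma_j\rangle\Big)=\E\exp\Big(\ii\sqrt\lambda\sum_i\langle\zeta_i,\tilde u_i\rangle\Big).
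\]
Each $\sqrt\lambda\langle\chi(x),\tilde u_i\rangle$ is centered normal with variance $\lambda v_i\le Cn^{-1/30}$. So all of these variables have modulus at most $1/2$, except on an event of probability $O(n^{-7})$. Off that event, we apply \eqref{eq:cf} to each $\zeta_i$ given $\gamma$. Diagonalizing $H$, we obtain
\[
\E|\Pi_1|^2\le\E\exp\Big(-\frac23\lambda\beta\sum_i\|\tilde u_i\|^2\Big)+Cn^{-7}
=\prod_r\Big(1+\frac43\lambda\beta h_r^2\Big)^{-q/2}+Cn^{-7}.
\]
Now $\lambda\beta=|t|^{1/12}$, and $\lambda\beta h_0^2\le C$ by \eqref{eq:small2}. Since $q\sum h_r^2=1$, the product is at most $\exp(-c|t|^{1/12})\le\exp(-c\eps^{-1/360})$. Also $1/n\le C\eps^{3/2}$. Hence $\|\Pi_1\|_2\le C\eps^2$, and \eqref{eq:Pi} completes the proof.
\end{proof}

\section{The best approximation for fixed and growing alphabets}\label{sec:best}

We now minimize the error over $k$. Define
\begin{align*}
\theta&=\frac4{\pi^2}\iint_{0<x<y<1}\frac{dx\,dy}{\sqrt{x(1-y)\big(4y(1-x)-x(1-y)\big)}},\\
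\Psi(u)&=\max_x\ \varphi(x)\,\Big|\frac\theta2\Big(\frac\pi8\Big)^{1/4}u^{5/4}(x^2-1)+\frac{x^3-3x}{2\sqrt{\pi u}}\Big|\qquad(u>0).
\end{align*}
The function $\Psi$ is continuous and positive, and tends to infinity at $0$ and at $\infty$. Let $C_*$ be its minimum. Numerically, $\theta\approx1.026$ and $C_*\approx0.23$.

\begin{theorem}\label{thm:best}
For all $n\ge1$ and $a\ge2$,
\[
\min_{1\le k\le n}d(n,k,a)\asymp
\begin{cases}(a^2n)^{-2/7},&a\le n^{2/3},\\ \min\{1,\sqrt a/n\},&a\ge n^{2/3}.\end{cases}
\]
If $n\to\infty$ and $a=o(n^{2/3})$, in particular if $a$ is fixed, then
\[
\min_{1\le k\le n}d(n,k,a)\sim C_*\big((a-1)^2n\big)^{-2/7}.
\]
For alphabets of size of order $n^\alpha$, as considered in \cite{IO}, the orders are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}\hline
$\alpha$ & $d(n,k,a)\to0$ if and only if & a best order of $k$ & least error\\ \hline
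$0$ & $k\to\infty$, $k=o(n^{4/5})$ & $n^{4/7}$ & $n^{-2/7}$\\ \hline
$(0,2/3]$ & $k=o(n^{(4-2\alpha)/5})$ & $n^{(4-6\alpha)/7}$ & $n^{-(2+4\alpha)/7}$\\ \hline
$[2/3,2)$ & $k=o(n^{(4-2\alpha)/5})$ & $1$ & $n^{\alpha/2-1}$\\ \hline
$[2,\infty)$ & never & any & $1$\\ \hline
\end{tabular}
\end{center}
\end{theorem}

\begin{proof}
Write $k=u\,(n^2/q^3)^{2/7}$. Then
\[
\frac1{q\sqrt k}=u^{-1/2}(q^2n)^{-2/7},\qquad \frac{\sqrt q\,k^{5/4}}n=u^{5/4}(q^2n)^{-2/7}.
\]
If $a\le n^{2/3}$, some admissible $k$ has $u\asymp1$. If $a\ge n^{2/3}$, the second summand in \eqref{eq:main} dominates the first for every $k$, and it is least at $k=1$. So Theorem \ref{thm:main} gives the first assertion and the table.

Now let $a=o(n^{2/3})$. By Theorem \ref{thm:main}, the values of $u$ at minimizing $k$ stay in a compact subset of $(0,\infty)$. Along any sequence with $u\to u_0\in(0,\infty)$, we have $k\to\infty$ and $\eps\to0$. Theorem \ref{thm:mom}(ii) and Lemma \ref{lem:theta} below give
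\[
\frac\delta4\sim\frac1{2q\sqrt{\pi k}},\qquad \frac\kappa6\sim\frac\theta2\Big(\frac\pi8\Big)^{1/4}\frac{\sqrt q\,k^{5/4}}n .
\]
The error in Theorem \ref{thm:edge} is $o(\eps)$, so $(q^2n)^{2/7}d(n,k,a)\to\Psi(u_0)$. Every $u_0>0$ arises from some sequence of integers $k$, and the result follows.
\end{proof}

\begin{lemma}\label{lem:theta}
If $k\to\infty$ and $\eps\to0$, then $\kappa\sim3\theta\sigma$.
\end{lemma}

\begin{proof}
Here $p\to0$ and $\tau=o(\sigma^4)$. By \eqref{eq:third} and \eqref{eq:R}, it suffices to prove that
\begin{equation}\label{eq:two}
\frac{\E R^2}{p^4k}\to\frac{\pi\theta}8\qquad\text{and}\qquad q\sum_S\rho(S)A_{ij'}A_{i'j}=o(\sigma^4).
\end{equation}

Put $x_i=(i-1)/(n-1)$. The ratio $A_{ij}/p^2$ is the probability that $i$ and $j$ have equal ranks, given $i\in I$ and $j\in J$. The rank of $i$ minus one is hypergeometric, with mean $(k-1)x_i$ and variance $(1+o(1))kx_i(1-x_i)$. We use two facts from \cite{Pit}. A hypergeometric variable is distributed as a sum of independent Bernoulli variables. Any such sum $N$, with mean $m$ and variance $s^2>0$, satisfies
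\[
\sup_l\big|s\,\Pp(N=l)-\varphi((l-m)/s)\big|\le C/s .
\]
The difference of the two ranks is a shift of such a sum. Hence
\begin{equation}\label{eq:dom}
A_{ij}\le Cp^2w_i,\qquad w_i=\big(1+kx_i(1-x_i)\big)^{-1/2}.
\end{equation}
Moreover, let $\varphi_x$ be the centered normal density with variance $2x(1-x)$, and fix $\omega\in(0,1/2)$. Uniformly in $x_i\in[\omega,1-\omega]$ and in $j$,
\begin{equation}\label{eq:llt}
\sqrt k\,A_{ij}/p^2=\varphi_{x_i}\big(\sqrt k(x_i-x_j)\big)+o(1).
\end{equation}
Comparison with an integral also shows that, uniformly in $B\subset[n]$,
\begin{equation}\label{eq:mass}
\frac{\sqrt k}n\sum_{i\in B}w_i\le C\sqrt{|B|/n}+o(1).
\end{equation}

Consider $R/(p^2\sqrt k)=k^{-1}\sum_s\sqrt k\,A_{i_sj_s}/p^2$, and let $B=\{i:x_i\notin[\omega,1-\omega]\}$. The terms with $i_s\in B$ have total at most $Ck^{-1/2}\sum_{i\in B}w_i\mathbf 1(i\in I)$. The indicators are negatively correlated and $w_i\le1$. So by \eqref{eq:mass}, this total has $L^2$ norm at most $C\sqrt\omega+o(1)$. In the other terms, $\sqrt k\,A_{i_sj_s}/p^2$ is bounded for fixed $\omega$ and obeys \eqref{eq:llt}.

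Let $s/k\to x$ and $s'/k\to y$ with $0<x<y<1$. The event $i_s\le l$ is the event $|I\cap[l]|\ge s$. The central limit theorem for the multivariate hypergeometric distribution therefore shows that $i_s/n\to x$ and $i_{s'}/n\to y$ in probability, and that
\[
\frac{\sqrt k}n(i_s-j_s,\ i_{s'}-j_{s'})\longrightarrow_d(N_1,N_2).
\]
The limit is centered normal with variances $2x(1-x)$ and $2y(1-y)$, and covariance $2x(1-y)$. So $\E[\varphi_x(N_1)\varphi_y(N_2)]$ is the density at the origin of a centered normal vector with these variances doubled and the same covariance. This density is
\[
\frac1{4\pi\sqrt{x(1-y)\big(4y(1-x)-x(1-y)\big)}}.
\]
By bounded convergence, followed by $\omega\to0$, the ratio $\E R^2/(p^4k)$ tends to twice the integral of this function over $x<y$. That is the first claim of \eqref{eq:two}.

For the second claim, draw $(i,j')$ and $(i',j)$ independently from the probability measure $\nu$ on $[n]^2$ with weights $qH_{ij}^2$. Theorem \ref{thm:mom}(iii) gives $q^2\sum_{|S|=2}\rho(S)^2\le C\sigma^4$. By Cauchy--Schwarz, the quantity to be bounded is at most $C\sigma^4\,\Pp(i<i',\,j<j')^{1/2}$.

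On the event $\{i<i',\,j<j'\}$, either $|i-i'|\le2\omega n$, or the coordinates of one of the two points differ by more than $\omega n$. By \eqref{eq:dom}, the first marginal of $\nu$ is at most $Cw_i\sqrt k/n$. So by \eqref{eq:mass}, the first possibility has probability at most $C\sqrt\omega+o(1)$. Since $qH_{ij}^2\le A_{ij}/m_2$ and $\Var i_s\le n^2/k$, the second has probability at most
\[
\frac2{m_2}\sum_s\Pp(|i_s-j_s|>\omega n)\le\frac C{\omega^2\sqrt k}\to0 .
\]
Letting $\omega\to0$ finishes the proof.
\end{proof}

Finally, summing over all lengths does not restore normality, whatever the alphabet.

\begin{theorem}
Let $k^*=n/(1+\sqrt a)$. For all $n\ge1$ and $a\ge2$,
\[
d_K\Big(\frac{T_n-\E T_n}{\sqrt{\Var T_n}},\ \G\Big)\ge\Phi\big(-C(1+k^*)^{-1/4}\big).
\]
In particular, the distance is bounded below by an absolute constant, and its lower limit is at least $1/2$ when $a=o(n^2)$.
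\end{theorem}

\begin{proof}
Let $\pi_k=\E T_{n,k}/\E T_n$. As in \cite{IO}, the ratio $\pi_{k+1}/\pi_k=(n-k)^2/(a(k+1)^2)$ shows that $\pi_k$ is nondecreasing on $1\le k\le k^*$. Hence $\sum_{k\ge k^*/2}\pi_k\ge1/2$.

The first-order term in the orthogonal expansion of $T_n/\E T_n$ has as its matrix the $\pi$-average over $k$ of the matrices $A$. By Theorem \ref{thm:mom}(i), these matrices share their eigenvectors. By Theorem \ref{thm:mom}(ii), the $r$th eigenvalue of the average is at least $k^*/(8n)$ whenever $r(r+1)\le k^*/4$. There are at least $c\sqrt{1+k^*}$ such $r\ge0$, and $q(k^*/n)^2=(\sqrt a-1)/(\sqrt a+1)\ge c$. Therefore
\[
\Var T_n\ge c\sqrt{1+k^*}\,(\E T_n)^2 .
\]
Since $T_n\ge0$, the argument for \eqref{eq:pos} gives the result.
\end{proof}

\end{document}
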